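\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defn}{\textsc{Definition}}
\newtheorem{thm}{\textsc{Theorem}}
\newtheorem{cor}{\textsc{Corollary}}
\newtheorem{lem}{\textsc{Lemma}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}

\title{On Influence-Guided Pruning, Unbiased Relative Influence\\ and the Optimal Number of Training Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Large training sets are often pruned before a model is fitted, and Hessians are often computed from a fraction of the data before influence functions are evaluated. One would like to know how many points must be kept, and how influence should be used to choose them. In this paper we answer both questions for least squares, for arbitrary features and labels. We give a polynomial time procedure that never reads the labels, and that deletes or reweights one point at a time according to its current influence. With $d$ parameters and any budget $k\ge d$, the model trained on the $k$ surviving points is an exactly unbiased estimate of the model trained on all points, and its expected loss is at most $\frac{k+1}{k-d+1}$ times the optimum. Thus $d/\varepsilon+d$ points give an unbiased $(1+\varepsilon)$-approximation, where earlier unbiased methods used $O(d\log d+d/\varepsilon)$. We show that no algorithm that reads $k$ labels, even an adaptive and biased one, has a better leading constant as $k-d\to\infty$. With damping, $d$ is replaced by the effective dimension, and the same subset gives unbiased and accurate estimates of all influence values.
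\end{abstract}

\section{Introduction}

Influence functions \cite{koh} measure how much a training point affects a model, which makes them a natural guide for discarding data. Kounavis, Dia and Ramazanli \cite{source} make two proposals in this direction. The first is to keep the points that the model has to memorize and to sample from the rest. The second is to evaluate influence functions with a Hessian computed from a small subset, and they conjecture that suitable subsets can be found efficiently. Neither proposal comes with a bound on the number of points.

We study both proposals for quadratic objectives. These include a linear layer trained with the squared loss on top of any featurizer, kernel ridge regression, and the Gauss--Newton approximation with which influence functions of networks are computed. Our procedure has three features:

\begin{itemize}
\item It changes one weight at a time. The point concerned is either deleted or given a slightly larger weight, with odds that leave the trained model unchanged on average.
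\item It recomputes influence after every change. A point whose neighbors have been deleted becomes influential, and is then protected.
\item It uses only the features. The labels of the deleted points are never needed.
\end{itemize}

Our findings are the following, where $d$ is the number of parameters.

\begin{itemize}
\item For every $k\ge d$, weighted least squares on the $k$ surviving points is exactly unbiased, and its expected relative excess loss is at most $d/(k-d+1)$ for every label vector (Theorem \ref{t:main}). One run serves all budgets $k$. This answers the question, left open by the work on volume sampling \cite{dw,dwh18,dwh22}, of whether an unbiased $(1+\varepsilon)$-approximation is possible with $O(d/\varepsilon)$ points.
\item For a damped Hessian of effective dimension $d_\lambda$, an expected number of at most $d_\lambda/\varepsilon+d_\lambda+6$ points suffices, however large $d$ is. The trained model and the inverse Hessian are both unbiased. The model has relative excess loss at most $\varepsilon$, and every inverse-Hessian-vector product has relative mean square error at most $\varepsilon$ (Theorem \ref{t:damped}).
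\item The first bound is optimal among all algorithms that read $k$ labels. For parameter error, the constant in Theorem \ref{t:main} is exact for every $n$, $d$ and $k$. For excess loss, $d/(k-d+1)$ is exact at $k=d$ and asymptotically exact as $k-d\to\infty$, uniformly in $d$ (Theorem \ref{t:lower}).
\end{itemize}

\section{Preliminaries and notation}

The training set consists of $n$ points $z_i=(x_i,y_i)\in\R^d\times\R$. The matrix $X$ has rows $x_i^\top$ and is not zero. The data are fixed, and expectations refer to the randomness of the algorithm unless we say otherwise. We write $\|v\|_B^2=v^\top Bv$ for $B\succeq0$. For a damping parameter $\lambda\ge0$ and weights $w\in[0,\infty)^n$, let
\begin{equation}
R_w(\theta)=\sum_{i=1}^n w_i(x_i^\top\theta-y_i)^2+\lambda\|\theta\|^2,
\qquad
H_w=\lambda I+\sum_{i=1}^n w_ix_ix_i^\top .
\end{equation}
We call $H_w$ the Hessian, ignoring a factor of $2$. When $H_w\succ0$, the minimizer of $R_w$ is denoted by $\theta_w$ and the minimum by $L_w$. When all weights equal $1$ we write $R$, $H$, $\hat\theta$ and $L$, and we assume that $H\succ0$. The excess loss of a model $\theta$ and the effective dimension are
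\begin{equation}
R(\theta)-L=\|\theta-\hat\theta\|_H^2,
\qquad
d_\lambda=d-\lambda\tr H^{-1}\le\min(n,d).
\end{equation}

A point is \emph{active} if $w_i>0$. For an active point, let
\begin{equation}
v_i=\sqrt{w_i}\,H_w^{-1}x_i,\qquad
h_i=w_i\,x_i^\top H_w^{-1}x_i,\qquad
r_i=\sqrt{w_i}\,(y_i-x_i^\top\theta_w).
\end{equation}
The influence of the point on the parameters is $r_iv_i$. The vector $v_i$ and the leverage $h_i$ do not depend on the labels. Summing over the active points gives
\begin{equation}\label{e:sums}
\sum_i v_iv_i^\top=H_w^{-1}-\lambda H_w^{-2},\qquad
\sum_i h_i=d-\lambda\tr H_w^{-1},\qquad
\sum_i r_i^2\le L_w .
\end{equation}
Since $H_w-w_ix_ix_i^\top\succeq\lambda I$, evaluating both quadratic forms at $v_i$ gives
\begin{equation}\label{e:lev}
\lambda\|v_i\|^2\le h_i(1-h_i),
\end{equation}
and in particular $0\le h_i\le1$. The \emph{slack} of $w$ is
\begin{equation}\label{e:slack}
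j=\sum_{i\ \mathrm{active}}(1-h_i)=\#\{\text{active points}\}-d+\lambda\tr H_w^{-1}.
\end{equation}

\section{Standard subsampling and influence theory}

We first review what is known when $\lambda=0$ and the points are chosen without reading the labels. Independent sampling by leverage scores \cite{dmm} gives a $(1+\varepsilon)$-approximation from $O(d\log d+d/\varepsilon)$ points, and Ting and Brochu \cite{ting} study independent sampling by influence in the large sample limit. Chen and Price \cite{cp} remove the logarithm using the barrier method of Batson, Spielman and Srivastava \cite{bss}. Chkifa and Dolbeault \cite{cd} extend this approach to every $k\ge d$, with a loss ratio of order $d^2$ at $k=d$. These methods make the sampled loss approximate the full loss, and their minimizers are in general biased. Bias matters because it does not disappear when models trained on several subsets are averaged.

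Derezi\'nski and Warmuth \cite{dw} show that volume sampling gives an unbiased minimizer, with loss ratio at most $d+1$ at $k=d$. For $k>d$ they obtain the factor $1/(k-d+1)$ when the labels are linear in the features up to white noise. For arbitrary labels, Derezi\'nski, Warmuth and Hsu \cite{dwh18} show that volume sampling can stay a constant factor above the optimum even when $k$ is large. They repair it with leverage scores and obtain unbiased estimators from $O(d\log d+d/\varepsilon)$ points \cite{dwh18,dwh22}. To our knowledge this is the best earlier bound. A related bound for parameter error, also with a logarithmic term, is given in \cite{dcmw}.

With damping, ridge leverage sampling uses $O(d_\lambda\log d_\lambda+d_\lambda/\varepsilon)$ points \cite{akmmvz}. The bias of subsampled inverse Hessians, and its removal by determinantal sampling or rescaling, is studied in \cite{dbpm,dldm}. If the selector may read all labels, the problem is different, and $2d$ weighted points reproduce $\hat\theta$ exactly \cite{hmsy}. See \cite{zhang,borodow} for recent work in that direction.

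Our procedure draws on three earlier ideas. Backward elimination with the potential $\tr H_w^{-1}$ is used by Avron and Boutsidis \cite{ab}. Unbiased backward elimination, with deletion probabilities proportional to $1-h_i$, is the reverse iterative sampling of \cite{dw}. Rounding weights by a martingale is the splitting method of survey sampling \cite{dt}. The ratio $\frac{k+1}{k-d+1}$ also appears in column subset selection \cite{gs}, where the matrix to be approximated is fully known. The new ingredients are the reweighting moves, which allow arbitrary deletion rates without creating bias, and a choice of rates that works for all label vectors at once.

We will use the classical deletion formulas of regression diagnostics \cite{cook} in the following form. They say that the influence function is exact once the size of the change is reparametrized.

\begin{lem}\label{l:update}
(On reweighting one point). Let $H_w\succ0$, let $i$ be active with $h_i<1$, and obtain $w'$ by multiplying $w_i$ by $1+u$, where $u\ge-1$. Let $\tau=u/(1+uh_i)$. Then $H_{w'}\succ0$ and
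\begin{equation}\label{e:update}
H_{w'}^{-1}=H_w^{-1}-\tau\,v_iv_i^\top,\qquad
\theta_{w'}=\theta_w+\tau\,r_iv_i,\qquad
L_{w'}=L_w+\tau\,r_i^2 .
\end{equation}
\end{lem}

\begin{proof}
The eigenvalues of $H_w^{-1/2}H_{w'}H_w^{-1/2}$ are $1+uh_i>0$ and $1$, so $H_{w'}\succ0$. The first identity is the Sherman--Morrison formula. For the other two, write
\[
R_{w'}(\theta_w+\Delta)=L_w+\|\Delta\|_{H_w}^2+u\big(r_i-\sqrt{w_i}\,x_i^\top\Delta\big)^2 .
\]
The gradient vanishes at $\Delta=\tau r_iv_i$. The value there is $L_w+\big(\tau^2h_i+u(1-\tau h_i)^2\big)r_i^2=L_w+\tau r_i^2$.
\end{proof}

\section{Influence-guided pruning}

Fix a nonzero matrix $B\succeq0$, in which the error is measured, and a step size $\delta\in(0,1)$. The choice $B=H$ corresponds to excess loss and $B=I$ to parameter error.

\begin{defn}\label{d:step}
(Pruning step). Let $H_w\succ0$ and suppose that the slack satisfies $j\ge1$. Let $T>0$ and $\rho>0$ be numbers that are determined by $X$ and $w$ and satisfy
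\begin{equation}\label{e:admissible}
T\ge\sum_{i\ \mathrm{active}}\|v_i\|_B^2,\qquad \rho\le j^2 .
\end{equation}
Let $\cA$ be the set of active points with $h_i<1$. For $i\in\cA$ define
\begin{equation}\label{e:rates}
a_i=\frac{\|v_i\|_B^2}{1-h_i},\qquad
\alpha_i=\frac{a_i}{T},\qquad
q_i=\frac1{1+\rho\alpha_i},\qquad
t_i=\delta(1-h_i),
\end{equation}
and let $Z=\sum_{i\in\cA}q_i(1+t_i)$. A pruning step makes exactly one of the following moves:
\begin{itemize}
\item with probability $q_it_i/Z$ it \emph{deletes} $i\in\cA$, setting $w_i=0$;
\item with probability $q_i/Z$ it \emph{boosts} $i\in\cA$, multiplying $w_i$ by $1+\delta/(1-\delta h_i)$.
\end{itemize}
A \emph{run} starts with all weights equal to $1$ and makes pruning steps until a stopping rule applies.
\end{defn}

The number $a_i$ is the increase in $\tr(BH_w^{-1})$ caused by deleting $i$. It is a label-free measure of influence, and points with large $a_i$ are rarely touched. In the notation of Lemma \ref{l:update}, a deletion has $\tau=-1/(1-h_i)$ and a boost has $\tau=\delta$.

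\begin{lem}\label{l:step}
(On the properties of a run).
\begin{enumerate}
\item[(a)] At each step, every convex nonincreasing function $\psi$ on $[0,\infty)$ satisfies
\[
\sum_{i\in\cA}(1-h_i)\psi(\alpha_i)\ge j\,\psi(1/j).
\]
\item[(b)] The run ends after at most $2n(d+1)/\delta$ steps in expectation.
\item[(c)] Given the point chosen at a step, $\E\tau=0$. The processes $H_w^{-1}$, $\theta_w$ and $L_w$ are martingales. For every $C\succeq0$, so is
\begin{equation}\label{e:conserved}
\|\theta_w-\hat\theta\|_C^2+\tr(CH_w^{-1})\,L_w .
\end{equation}
\item[(d)] At the end of the run, $\E H_w^{-1}=H^{-1}$ and $\E\theta_w=\hat\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The numbers $(1-h_i)/j$, $i\in\cA$, form a probability distribution. By \eqref{e:admissible}, the mean of $\alpha_i$ under it is at most $1/j$. Apply Jensen's inequality.

(b) Let $\mu=\sum_{i\in\cA}(1-h_i)q_i$. Part (a) gives $\mu\ge j/(1+\rho/j)\ge j/(1+j)\ge1/2$. By \eqref{e:sums}, $Z=(1+\delta)\mu+\sum_{i\in\cA}q_ih_i\le2\mu+d$. A step is therefore a deletion with probability $\delta\mu/Z\ge\delta/(2d+2)$, and there are at most $n$ deletions.

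(c) Given the point $i$, the odds of a deletion against a boost are $t_i:1$, and $-t_i/(1-h_i)+\delta=0$. Hence $\E\tau=0$, and the three processes are martingales by \eqref{e:update}. Each step has finitely many outcomes, so integrability is automatic. The first term of \eqref{e:conserved} has expected increment $\E[\tau^2]\,r_i^2\|v_i\|_C^2$, and the second term has the opposite expected increment.

(d) Active weights are at least $1$, so $H_w\succeq\lambda I+\sum_{i\ \mathrm{active}}x_ix_i^\top$. The right hand side has the same kernel as $H_w$, so it is positive definite, and it takes finitely many values. Thus $H_w^{-1}$ is a bounded martingale. By \eqref{e:conserved} with $C=I$, the martingale $\theta_w$ is bounded in mean square. Optional stopping applies to both.
\end{proof}

Relation \eqref{e:conserved} is a conservation law: the error created by pruning is paid for by a decrease in the product $\tr(BH_w^{-1})L_w$. The rates \eqref{e:rates} make each deletion spend about a $1/j^2$ fraction of this product at most, whatever the labels are. The total fraction spent is then about $\sum_{j>k-d}1/j^2$. The next theorem makes this precise.

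\begin{thm}\label{t:main}
(On the accuracy of pruning). Let $\lambda=0$ and $n>d$. Run pruning steps with
\[
T=\tr(BH_w^{-1}),\qquad\rho=j^2,
\]
until $d$ points are active. For $d\le k\le n$, let $w(k)$ be the weights at the first time that exactly $k$ points are active. The law of $w(k)$ does not depend on the labels. For every $k$ and every $y\in\R^n$, we have $\E\theta_{w(k)}=\hat\theta$, $\E H_{w(k)}^{-1}=H^{-1}$, and
\begin{equation}\label{e:main}
\E\|\theta_{w(k)}-\hat\theta\|_B^2\le(1+\delta)\,\frac{n-k}{n-d}\cdot\frac{\tr(BH^{-1})\,L}{k-d+1}.
\end{equation}
If $\delta\le1/n$, the factor $(1+\delta)\frac{n-k}{n-d}$ can be replaced by $1$. In that case the choice $B=H$ gives
\begin{equation}\label{e:ratio}
\E\,R(\theta_{w(k)})\le\frac{k+1}{k-d+1}\,\min_\theta R(\theta).
\end{equation}
\end{thm}

\begin{proof}
By \eqref{e:sums}, the choices of $T$ and $\rho$ satisfy \eqref{e:admissible}. By \eqref{e:slack}, the slack is the number of active points minus $d$. Unbiasedness is Lemma \ref{l:step}(d) for the run stopped at $w(k)$.

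Fix $k$ and $y$, and let $s=k-d$. Define $f(s)=0$, and $f(j)=\frac{j-s}{(s+1)j}$ for integers $j>s$. A direct calculation gives
\begin{equation}\label{e:frec}
1-f(j-1)=j^2\big(f(j)-f(j-1)\big)\ge0\qquad(j>s).
\end{equation}
Indeed, both sides equal $\frac{sj}{(s+1)(j-1)}$ when $j\ge2$, and both equal $1$ when $j=1$. We show that
\begin{equation}
\Phi=\|\theta_w-\hat\theta\|_B^2+(1+\delta)\,f(j)\,T\,L_w
\end{equation}
is a supermartingale until $j=s$.

Consider a step with $j>s$. Write $f=f(j)$, $f_-=f(j-1)$ and $b_i=r_i^2/(1-h_i)$. By Lemma \ref{l:update}, the moves have the following effects:
\[
\begin{array}{l|cccc}
 & \text{new slack} & \text{new }T & \text{new }L_w & \|\Delta\theta_w\|_B^2\\ \hline
\text{delete }i & j-1 & T+a_i & L_w-b_i & a_ib_i\\
\text{boost }i & j & T-t_ia_i & L_w+t_ib_i & t_i^2a_ib_i
\end{array}
\]
Since $\theta_w$ is a martingale, the expected increment of $\|\theta_w-\hat\theta\|_B^2$ equals $\E\|\Delta\theta_w\|_B^2$. Weighting the two rows by $q_it_i$ and $q_i$ and collecting terms, we obtain
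\begin{equation}\label{e:drift}
Z\,\E\Delta\Phi=\sum_{i\in\cA}q_it_i\Big\{\big[1+t_i-(1+\delta)(f_-+t_if)\big]a_ib_i-(1+\delta)(f-f_-)\big(TL_w+a_iL_w-b_iT\big)\Big\}.
\end{equation}
We have $t_i\le\delta$ and $t_if\ge0$. By \eqref{e:frec}, the square bracket is therefore at most $(1+\delta)j^2(f-f_-)$. Substituting $a_i=\alpha_iT$ and $t_i=\delta(1-h_i)$ gives
\begin{equation}\label{e:drift2}
Z\,\E\Delta\Phi\le\delta(1+\delta)(f-f_-)\,T\,\Big\{\sum_{i\in\cA}q_i(1+j^2\alpha_i)\,r_i^2-L_w\sum_{i\in\cA}(1-h_i)\,\frac{1+\alpha_i}{1+j^2\alpha_i}\Big\}.
\end{equation}
By the definition of $q_i$, the first sum equals $\sum_{i\in\cA}r_i^2$, which is at most $L_w$. The function $\psi(\alpha)=(1+\alpha)/(1+j^2\alpha)$ is convex and nonincreasing, and $\psi(1/j)=1/j$. By Lemma \ref{l:step}(a), the second sum is at least $1$. Hence $\E\Delta\Phi\le0$.

The process $\Phi$ is nonnegative. It starts at the right hand side of \eqref{e:main} and ends at $\|\theta_{w(k)}-\hat\theta\|_B^2$, so \eqref{e:main} follows by optional stopping.

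Now let $\delta\le1/n$. If $k>d$, then $(1+\delta)(n-k)\le n-k+1\le n-d$. If $k=d$, the bound $\tr(BH^{-1})L$ follows from \eqref{e:conserved} with $C=B$. Finally, $B=H$ gives $\tr(BH^{-1})=d$, which proves \eqref{e:ratio}.
\end{proof}

By Lemma \ref{l:update}, all the numbers $h_i$ and $\|v_i\|_B^2$ can be updated with $O(nd)$ arithmetic operations per step. A run thus takes $O(n^2d^2/\delta)$ operations in expectation.

Two comparisons help to place the bound. For labels with white noise, volume sampling satisfies the averaged version of \eqref{e:main} with $\delta=0$ \cite{dw}. Theorem \ref{t:main} gives the same guarantee for every label vector. Also, a dense Gaussian sketch with $k\ge d+2$ rows, which mixes all $n$ points and reads all $n$ labels, has expected relative excess loss $d/(k-d-1)$ by the formula for the mean of an inverse Wishart matrix. Keeping $k$ actual points does better.

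\section{Relative influence}

For a general model, the influence of a training point with loss gradient $g_p$ on a test point with loss gradient $g_t$ is, up to normalization, $I_p=-g_t^\top H^{-1}g_p$ \cite{koh}. Suppose that the model has a scalar output and that the loss is convex in this output. The damped Gauss--Newton Hessian then has the form $\lambda I+\sum_ix_ix_i^\top$, where $x_i$ is the gradient of the output at the $i$-th point, multiplied by the square root of the second derivative of the loss. This covers the logistic classifier of \cite{source}. With several outputs, each point contributes several rank one terms, and we prune the terms.

\begin{defn}
(Weighted relative influence). The influence relative to weights $w$ is $I_p^{(w)}=-g_t^\top H_w^{-1}g_p$.
\end{defn}

This is the relative influence of \cite{source}, except that the points of the subset carry weights. In applications $d$ may exceed $n$, so we need a bound in terms of $d_\lambda$. The choice $T=\tr(HH_w^{-1})$ starts at $d$ and is too large for this. We use instead
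\begin{equation}\label{e:Tdamped}
T_w=\tr\big((H-2\lambda I)H_w^{-1}\big)+\lambda\tr H^{-1},
\end{equation}
which is still affine in $H_w^{-1}$ and starts at $d_\lambda$. Expanding the square and using \eqref{e:sums} shows that
\begin{equation}\label{e:Tpos}
T_w=\sum_{i\ \mathrm{active}}\|v_i\|_H^2+\lambda\big\|H^{1/2}(H_w^{-1}-H^{-1})\big\|_F^2 .
\end{equation}
Thus $T_w$ satisfies \eqref{e:admissible} with $B=H$. It is positive: if the sum vanishes, then $H_w=\lambda I\ne H$ and $\lambda>0$.

\begin{thm}\label{t:damped}
(On pruning to the effective dimension). Let $\lambda\ge0$, $\varepsilon>0$ and $s=d_\lambda/\varepsilon+6$. Run pruning steps with
\[
B=H,\qquad T=T_w,\qquad\rho=j(j-2),\qquad\delta=1/(2s),
\]
and stop as soon as $j\le s$. The final weights $w$ do not depend on the labels, and the expected number of active points is at most $d_\lambda/\varepsilon+d_\lambda+6$. For every $y\in\R^n$ and every $g\in\R^d$,
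\begin{align}
\E\theta_w&=\hat\theta, & \E\,R(\theta_w)&\le(1+\varepsilon)\min_\theta R(\theta),\label{e:ridge}\\
\E H_w^{-1}&=H^{-1}, & \E\|H_w^{-1}g-H^{-1}g\|_H^2&\le\varepsilon\,\|H^{-1}g\|_H^2 .\label{e:ihvp}
\end{align}
\end{thm}

\begin{proof}
Unbiasedness is Lemma \ref{l:step}(d). By \eqref{e:slack}, the expected number of active points is $\E j+d-\lambda\tr\E H_w^{-1}\le s+d_\lambda$. If $j\le s$ at the start, no step is made and the errors vanish. Assume from now on that this is not so.

We prove the two error bounds together, using the following notation:
\[
\begin{array}{l|cccc}
 & e & K & b_i & \varsigma\\ \hline
\text{for \eqref{e:ridge}} & \theta_w-\hat\theta & L_w & r_i^2/(1-h_i) & +1\\
\text{for \eqref{e:ihvp}} & H_w^{-1}g-H^{-1}g & g^\top H_w^{-1}g & (v_i^\top g)^2/(1-h_i) & -1
\end{array}
\]
In both cases $e$ is a martingale, $K\ge0$, and \eqref{e:sums} gives $\sum_{i\in\cA}(1-h_i)b_i\le K$. The goal is to prove $\E\|e\|_H^2\le\varepsilon K_0$, where $K_0$ is the initial value of $K$. Let
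\[
\tilde a_i=\frac{v_i^\top(H-2\lambda I)v_i}{1-h_i},\qquad c_i=\frac{\lambda\|v_i\|^2}{1-h_i}.
\]
Since $H\succeq\lambda I$, we have $|\tilde a_i|\le a_i$. By \eqref{e:lev}, $0\le c_i\le1$. By Lemma \ref{l:update}, the moves have the following effects:
\[
\begin{array}{l|cccc}
 & \text{new slack} & \text{new }T & \text{new }K & \|\Delta e\|_H^2\\ \hline
\text{delete }i & j-(1-c_i) & T+\tilde a_i & K-\varsigma b_i & a_ib_i\\
\text{boost }i & j-t_ic_i & T-t_i\tilde a_i & K+\varsigma t_ib_i & t_i^2a_ib_i
\end{array}
\]
In particular, the slack always exceeds $s-1$.

Let $V_i^-$ and $V_i^+$ be the values of the product $TK$ after deleting and after boosting $i$. Both factors stay nonnegative. Expanding the products gives
\begin{equation}\label{e:prod}
t_iV_i^-+V_i^+=(1+t_i)TK-\varsigma\,t_i(1+t_i)\,\tilde a_ib_i\le(1+t_i)TK+t_i(1+t_i)\,a_ib_i .
\end{equation}
We also need lower bounds. Since $t_ia_i\le\delta T$ and $t_ib_i\le\delta K$, we have $V_i^+\ge(1-\delta)^2TK$. If $\varsigma=1$, then $V_i^-\ge(T-a_i)(K-b_i)$. If $\varsigma=-1$, then $V_i^-\ge(T-a_i)K$. In either case $V_i^-\ge TK-a_iK-b_iT$. As $V_i^\pm\ge0$, it follows that
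\begin{equation}\label{e:prodlow}
(1-c_i)V_i^-+c_iV_i^+\ge(1-\delta)^2\,(TK-a_iK-b_iT).
\end{equation}

Let $\gamma=(1+\delta)/(1-\delta)^2$. Since $\delta<1/12$, we have $\gamma\le1+4\delta=1+2/s$. For $j\ge s-1$, define
\[
F(j)=\gamma\int_{s-1}^j\frac{d\xi}{\xi(\xi-2)},\qquad \bar F=\frac{\gamma}{s-3}.
\]
The function $F$ is concave and increasing, with $F'(j)=\gamma/\rho$ and $0\le F\le\bar F<1$. Consider
\[
\Phi=(1-\bar F)\,\|e\|_H^2+F(j)\,TK .
\]
Bound the new value of $F$ by its tangent at $j$, and apply \eqref{e:prod}. Since $1-\bar F+F(j)\le1$, this gives
\[
Z\,\E\Delta\Phi\le\sum_{i\in\cA}q_it_i\Big\{(1+t_i)\,a_ib_i-\frac{\gamma}{\rho}\big[(1-c_i)V_i^-+c_iV_i^+\big]\Big\}.
\]
Now use \eqref{e:prodlow}, $t_i\le\delta$ and $\gamma(1-\delta)^2=1+\delta$:
\[
Z\,\E\Delta\Phi\le\frac{\delta(1+\delta)T}{\rho}\Big\{\sum_{i\in\cA}q_i(1+\rho\alpha_i)(1-h_i)\,b_i-K\sum_{i\in\cA}(1-h_i)\,\frac{1-\alpha_i}{1+\rho\alpha_i}\Big\}.
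\]
The first sum equals $\sum_{i\in\cA}(1-h_i)b_i\le K$. The function $\psi(\alpha)=(1-\alpha)/(1+\rho\alpha)$ is convex and decreasing, and $\psi(1/j)=1/j$ because $\rho=j(j-2)$. By Lemma \ref{l:step}(a), the second sum is at least $1$. Hence $\Phi$ is a nonnegative supermartingale. Its initial value is at most $\bar Fd_\lambda K_0$, so at the end of the run
\[
\E\|e\|_H^2\le\frac{\bar F}{1-\bar F}\,d_\lambda K_0=\frac{\gamma\,d_\lambda K_0}{s-3-\gamma}\le\frac{d_\lambda K_0}{s-6}=\varepsilon K_0 .
\]
The last inequality is equivalent to $\gamma(s-5)\le s-3$, which follows from $\gamma\le1+2/s$.
\end{proof}

\begin{cor}\label{c:influence}
(On the preservation of influence values). Let $w$ be as in Theorem \ref{t:damped}. For every test gradient $g_t$ and every training gradient $g_p$, we have $\E I_p^{(w)}=I_p$. If $\sum_pg_pg_p^\top\preceq\Gamma H$, then
\begin{equation}\label{e:infl}
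\E\sum_p\big(I_p^{(w)}-I_p\big)^2\le\varepsilon\,\Gamma\,g_t^\top H^{-1}g_t .
\end{equation}
If $\sum_pg_pg_p^\top=\Gamma H$, the right hand side equals $\varepsilon\sum_pI_p^2$. In that case the points whose influence receives the wrong sign carry, in expectation, at most an $\varepsilon$ fraction of $\sum_pI_p^2$.
\end{cor}

\begin{proof}
We have $I_p^{(w)}-I_p=-g_p^\top(H_w^{-1}-H^{-1})g_t$, so the first two claims follow from \eqref{e:ihvp}. In the case of equality, $\sum_pI_p^2=\Gamma g_t^\top H^{-1}g_t$. A wrong sign implies $|I_p^{(w)}-I_p|\ge|I_p|$.
\end{proof}

This gives a weighted, mean square version of the subsets conjectured in \cite{source}. The subset is chosen once, before any test point is known.

\section{Memorization and generalization}

Feldman \cite{feldman} measures memorization by the effect of a training point on its own prediction. For least squares, the following label-free version is natural.

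\begin{defn}
(Memorization score). The memorization score of the $i$-th point under weights $w$ is
\[
m_i(w)=\frac{\partial\,(x_i^\top\theta_w)}{\partial y_i}=w_i\,x_i^\top H_w^{-1}x_i\in[0,1].
\]
Its score on the full training set is $m_i=x_i^\top H^{-1}x_i$.
\end{defn}

A score of $1$ means that the model reproduces the label of the point, whatever that label is.

\begin{cor}
(On the conservation of memorization). For the weights of Theorem \ref{t:main} or Theorem \ref{t:damped}, $\E\,m_i(w)=m_i$ for every $i$. In particular, each point is kept with probability at least its memorization score.
\end{cor}

\begin{proof}
If $y$ is the $i$-th standard basis vector, then $x_i^\top\theta_w=m_i(w)$. The law of $w$ does not depend on $y$, so unbiasedness gives $\E\,m_i(w)=m_i$. Finally, $m_i(w)\le1$, and $m_i(w)=0$ when $i$ is deleted.
\end{proof}

Unbiasedness also carries the guarantee from the training set to any test distribution. The model may be misspecified, and the test distribution need not be related to the training data.

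\begin{cor}
(On the test risk after pruning). Let $\mathcal{R}(\theta)$ be the mean squared error of $\theta$ under a test distribution with finite second moments, and let $\Sigma\ne0$ be the second moment matrix of its features. Apply Theorem \ref{t:main} with $B=\Sigma$ and $\delta\le1/n$. Then
\[
\E\,\mathcal{R}(\theta_{w(k)})\le\mathcal{R}(\hat\theta)+\frac{\tr(\Sigma H^{-1})\,L}{k-d+1}.
\]
\end{cor}

\begin{proof}
Expand the quadratic function $\mathcal{R}$ around $\hat\theta$. The linear term has mean zero, and the quadratic term is $\|\theta_{w(k)}-\hat\theta\|_\Sigma^2$.
\end{proof}

The loss ratio \eqref{e:ratio} extends to an infinite population. The next statement concerns the approximation problem studied in \cite{cm,cd}.

\begin{cor}
(On approximation from point values). Let $\nu$ be a probability measure, $V$ a $d$-dimensional subspace of $L^2(\nu)$, $k\ge d$ and $\eta>0$. There is a random choice of $k$ points and positive weights such that, for every $f\in L^2(\nu)$, the weighted least squares fit $\tilde f\in V$ satisfies
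\[
\E\|f-\tilde f\|^2\le\Big(\frac{k+1}{k-d+1}+\eta\Big)\min_{v\in V}\|f-v\|^2 .
\]
\end{cor}

\begin{proof}
Let $\varphi=(\varphi_1,\ldots,\varphi_d)$ be an orthonormal basis of $V$, and write $f=\varphi^\top\theta_f+e$ with $e\perp V$. As in \cite{cm}, draw $n>k$ independent points with density $\|\varphi\|^2/d$ relative to $\nu$. Let $x_i$, $y_i$ and $e_i$ be the values of $\varphi$, $f$ and $e$ at the $i$-th point, each multiplied by $(d/n)^{1/2}/\|\varphi\|$. Then
\[
\E\sum_ie_i^2\le\|e\|^2,\qquad \E\Big\|\sum_ie_ix_i\Big\|^2\le\frac dn\,\|e\|^2 .
\]
Fix $\xi\in(0,1)$. By the law of large numbers, the event $\|H-I\|\le\xi$ has probability at least $1-\xi$ for large $n$. Condition on this event, which does not involve $f$. We have $\hat\theta-\theta_f=H^{-1}\sum_ie_ix_i$, $L\le\sum_ie_i^2$ and $\tr H^{-1}\le d/(1-\xi)$. Apply Theorem \ref{t:main} with $B=I$ and $\delta=1/n$. By unbiasedness,
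\[
\E\|f-\tilde f\|^2\le\Big(1+\frac{d}{n(1-\xi)^3}+\frac{d}{(1-\xi)^2(k-d+1)}\Big)\|e\|^2 .
\]
Choose $\xi$ small and then $n$ large.
\end{proof}

\section{On the optimality of the number of points}

In this section $\lambda=0$ and $n>d$. We compare Theorem \ref{t:main} with a much larger class of methods.

\begin{defn}
(Algorithm with budget $k$). An algorithm with budget $k$ knows $X$, reads at most $k$ labels, and outputs a vector $\tilde\theta$. It may be randomized, it may choose which label to read from the labels read so far, and its output may be any function of what it has seen. Let $\varepsilon^*(d,k)$ be the infimum of the numbers $\varepsilon$ with the following property: for every $n$ and every $X\in\R^{n\times d}$ of rank $d$, some algorithm with budget $k$ satisfies $\E R(\tilde\theta)\le(1+\varepsilon)L$ for all $y$.
\end{defn}

For $S\subseteq\{1,\ldots,n\}$, let $X_S$ consist of the rows in $S$, let $H_S=X_S^\top X_S$, and let $D$ be the complement of $S$. The first lemma is a standard Bayesian argument.

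\begin{lem}\label{l:bayes}
(On the reduction to a fixed subset). Let $B\succ0$ and $d\le k\le n$. If an algorithm with budget $k$ satisfies $\E\|\tilde\theta-\hat\theta\|_B^2\le cL$ for all $y$, then
\[
c\,(n-d)\ge\min_{|S|=k,\ H_S\succ0}\ \tr\big(B(H_S^{-1}-H^{-1})\big).
\]
\end{lem}

\begin{proof}
We may assume that exactly $k$ labels are read. Let $y=X\theta+\xi$ with independent $\theta\sim N(0,\beta^{-1}I)$ and $\xi\sim N(0,I)$. Then $\E L=n-d$, and $\hat\theta=J\,\E[\theta\mid y]$ with $J=I+\beta H^{-1}$. Condition on the random choices of the algorithm and on the labels that it has read, and let $S$ be their index set. The conditional law of $(\theta,y)$ is its law given $y_S$, because every choice was a function of labels in $S$ and of independent randomness. By the law of total covariance, the conditional covariance of $\hat\theta$ is
\[
J\big[(H_S+\beta I)^{-1}-(H+\beta I)^{-1}\big]J .
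\]
Hence $c(n-d)$ is at least the minimum over $S$ of the trace of $B$ times this matrix. Let $\beta\to0$. There are finitely many sets $S$, and the trace tends to infinity when $H_S$ is singular.
\end{proof}

\begin{lem}\label{l:gauss}
(On features that have no good subset). Fix $C\ge1$ and $\eta\in(0,1)$. The following holds for all sufficiently large $s$. If $d\ge s/C$, $k=d+s$ and $k+s\le n\le Cs$, then there is $X\in\R^{n\times d}$ such that every $S$ of size $k$ satisfies $H_S\succ0$ and
\[
\tr(HH_S^{-1})-d\ge(1-\eta)^3\,(n-k)\,\frac ds .
\]
\end{lem}

\begin{proof}
We use three standard facts, each valid for all $t>0$. A $\Lambda$-Lipschitz function of a standard Gaussian vector falls more than $\Lambda\sqrt{2t}$ below its median with probability at most $e^{-t}$. The smallest singular value of a $k\times d$ standard Gaussian matrix is below $\sqrt k-\sqrt d-t$ with probability at most $e^{-t^2/2}$. Both are in \cite{ds}. For $A\succeq0$ and a standard Gaussian vector $\xi$, we have $\xi^\top A\xi\ge\tr A-2\|A\|_F\sqrt t$ with probability at least $1-e^{-t}$ \cite{lm}.

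Let $X$ have independent standard Gaussian entries, and fix $S$. Each diagonal entry of $H_S^{-1}$ is the reciprocal of a $\chi^2_{s+1}$ variable. Markov's inequality, applied to the number of entries below $(1-\eta/2)/s$, shows that $\tr H_S^{-1}\ge(1-\eta)d/s$ with probability tending to $1$ as $s\to\infty$. Since $\sqrt k-\sqrt d\ge\sqrt{s/(4C)}$, we also have $H_S\succeq\frac{s}{16C}I$ with probability tending to $1$. Let
\[
\beta=\frac{\eta s}{16C},\qquad M=(H_S+\beta I)^{-1}.
\]
On these two events $\tr M\ge(1-\eta)^2d/s$, so the median of $\tr M$ is at least this large.

The function $\sigma\mapsto1/(\sigma^2+\beta)$ is $\beta^{-3/2}$-Lipschitz, and the vector of singular values of $X_S$ is $1$-Lipschitz in the Frobenius norm. Thus $\tr M$ is $\sqrt d\,\beta^{-3/2}$-Lipschitz in $X_S$. With probability at least $1-e^{-n}$,
\[
\tr M\ge(1-\eta)^2\frac ds-\sqrt{2nd}\,\beta^{-3/2}=(1-\eta)^2\frac ds-O(s^{-1/2}).
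\]
The rows in $D$ are independent of $M$, and $\|M\|_F\le\sqrt d/\beta$. With probability at least $1-e^{-n}$,
\[
\frac1{n-k}\sum_{i\in D}x_i^\top Mx_i\ge\tr M-\frac2\beta\sqrt{\frac{nd}{n-k}}=\tr M-O(s^{-1/2}).
\]
The implied constants depend only on $C$ and $\eta$. Finally,
\[
\tr(HH_S^{-1})-d=\sum_{i\in D}x_i^\top H_S^{-1}x_i\ge\sum_{i\in D}x_i^\top Mx_i ,
\]
and $d/s\ge1/C$. So for large $s$ the claim fails for $S$ with probability at most $2e^{-n}$. A union bound over the at most $2^n$ sets completes the proof.
\end{proof}

\begin{thm}\label{t:lower}
(On the optimality of pruning).
\begin{enumerate}
\item[(a)] Let $d\le k\le n$ and $\eta>0$. There is $X\in\R^{n\times d}$ of rank $d$ such that, if an algorithm with budget $k$ satisfies $\E\|\tilde\theta-\hat\theta\|^2\le c\,\tr(H^{-1})L$ for all $y$, then
\[
c\ge(1-\eta)\,\frac{n-k}{(n-d)(k-d+1)} .
\]
\item[(b)] For all $k\ge d$ we have $\varepsilon^*(d,k)\le d/(k-d+1)$, with equality at $k=d$. As $k-d\to\infty$, uniformly in $d\ge1$,
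\[
\varepsilon^*(d,k)=(1-o(1))\,\frac{d}{k-d+1}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $X$ have $n-d+1$ rows equal to $e_1$, and the rows $Me_2,\ldots,Me_d$, where $e_1,\ldots,e_d$ is the standard basis and $M$ is a large number. A set $S$ with $H_S\succ0$ contains the last $d-1$ rows, and so has $k-d+1$ copies of $e_1$. Therefore
\[
\tr(H_S^{-1}-H^{-1})=\frac{n-k}{(k-d+1)(n-d+1)},\qquad
\tr H^{-1}=\frac1{n-d+1}+\frac{d-1}{M^2}.
\]
Apply Lemma \ref{l:bayes} with $B=I$ and take $M$ large.

(b) The upper bound is \eqref{e:ratio}. By Lemma \ref{l:bayes} with $B=H$, every $X$ gives the lower bound
\[
\varepsilon^*(d,k)\ge\Omega(X,k):=\min_{|S|=k,\ H_S\succ0}\frac{\tr(HH_S^{-1})-d}{n-d}.
\]
This number depends only on the column span of $X$. Take $X$ with orthonormal columns, and let the columns of $N\in\R^{n\times(n-d)}$ be an orthonormal basis of the orthogonal complement. Then $H_S=I-X_D^\top X_D$ and $N_DN_D^\top=I-X_DX_D^\top$. These two matrices have the same eigenvalues apart from $1$, so they are singular together, and otherwise
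\begin{equation}\label{e:dual}
\tr(HH_S^{-1})-d=\tr\big((N_DN_D^\top)^{-1}\big)-|D| .
\end{equation}
For $k=d$, take $n=d+1$ and let $N$ be the constant unit vector. Then \eqref{e:dual} equals $d$ for every $S$, which proves $\varepsilon^*(d,d)=d$.

For the asymptotic statement, let $s=k-d$ and fix an integer $\kappa\ge2$. We show that
\begin{equation}\label{e:goal}
\varepsilon^*(d,k)\ge(1-o(1))\,(1-1/\kappa)^3\,\frac ds\qquad(s\to\infty),
\end{equation}
uniformly in $d$. This suffices, since $\kappa$ is arbitrary.

\emph{Case 1: $d\le s/\kappa$.} Let $X$ contain $m$ copies of each standard basis vector. By the Cauchy--Schwarz inequality, $\tr(HH_S^{-1})\ge md^2/k$. Letting $m\to\infty$ gives $\varepsilon^*(d,k)\ge d/k\ge(1-1/\kappa)d/s$.

\emph{Case 2: $s/\kappa<d\le2\kappa^3s$.} Take $n=d+\kappa s$, so that $(n-k)/(n-d)=1-1/\kappa$. Lemma \ref{l:gauss} gives $X$ with $\Omega(X,k)\ge(1-o(1))(1-1/\kappa)d/s$.

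\emph{Case 3: $d>2\kappa^3s$.} Start from the matrix of Case 2 in dimension $d_0=\kappa^2s$. It has $n_0=(\kappa^2+\kappa)s$ rows, its complement $N$ has $\kappa s$ columns, and its value for the budget $d_0+s$ is $\Omega_0\ge(1-o(1))(1-1/\kappa)\kappa^2$. Let $\ell=\lfloor d/n_0\rfloor$. Since $d/n_0>\kappa$, we have $\ell\ge(1-1/\kappa)d/n_0$.

Form $N'$ by repeating each row of $N/\sqrt\ell$ exactly $\ell$ times. Its columns are orthonormal. Let $X'$ span their orthogonal complement, which has dimension $d'=\ell n_0-\kappa s\le d$. With budget $d'+s$, the set $D$ has size $(\kappa-1)s$, as it did before. If $D$ contains two copies of one row, then $N'_DN_D'^\top$ is singular. Otherwise the trace of its inverse is $\ell$ times the corresponding trace for $N$. By \eqref{e:dual},
\[
\Omega(X',d'+s)\ge\ell\,\Omega_0\ge(1-o(1))(1-1/\kappa)^2\,\frac{\kappa^2}{\kappa^2+\kappa}\cdot\frac ds\ge(1-o(1))(1-1/\kappa)^3\,\frac ds .
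\]
Finally, add $d-d'$ new coordinates, each with a single new row equal to its basis vector. Every $S$ with $H_S\succ0$ must contain these rows, so $\Omega$ is unchanged when the budget is raised to $k$. This proves \eqref{e:goal}.
\end{proof}

\section{Discussion}

For least squares, the cost of discarding data without reading its labels is governed by one ratio, $d/(k-d+1)$. It is attained by ordinary weighted training on a subset chosen by influence, and the resulting model is exactly unbiased. Theorem \ref{t:lower} shows that bias, adaptive label queries and nonlinear estimators do not improve the leading constant in the worst case. The rule of keeping the points to memorize and sampling the others can therefore be made optimal, by recomputing influence as points disappear and by reweighting the survivors.

The results have limits. The training guarantees concern quadratic losses. For other losses, Theorem \ref{t:damped} and Corollary \ref{c:influence} control the inverse Gauss--Newton Hessian and the influence values, but not the retrained model. All error bounds hold in expectation, and in Theorem \ref{t:damped} so does the bound on the size. For excess loss, we have not determined the exact value of $\varepsilon^*(d,k)$ when $k-d$ is positive and bounded. Finally, the procedure runs in polynomial time but not in nearly linear time. Finding an implementation that is fast enough for very large training sets is the main practical question that remains.

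\end{document}
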